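# The Gibbs Phenomenon for Adaptive Fourier Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigate how far the Gibbs phenomenon can be reduced by choosing the zeros of a Takenaka-Malmquist system. The first zero is $0$. All others are arbitrary points of the unit disk and may change with the length of the sum. We measure the limiting oscillation of the partial sums of a real $L^2$-function at a jump, relative to the height of the jump. For classical Fourier sums of piecewise smooth functions this ratio is $G_0=\frac2\pi\mathrm{Si}(\pi)=1.1789\ldots$. We prove that for every complete system it is at least $G_0$ outside a $\sigma$-porous set of jump locations, which does not depend on the function. Thus the classical constant is optimal at almost every point. At every point the ratio is at least $1+1/4000$, provided that the sums converge in $L^2$. Finally, for any countable set we construct a basis with ratio below $1.12$ on this set, for all functions that are Lipschitz continuous on both sides of the jump.

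**Keywords** Gibbs phenomenon · Adaptive Fourier sum · Takenaka-Malmquist basis · Blaschke product · Porous set

**Mathematics Subject Classification** 42C05 · 42A20 · 41A20 · 30J10

## 1 Introduction

Plonka and Pototskaia [11] showed that Fourier sums in a Takenaka-Malmquist basis with well chosen zeros can converge much faster than classical ones. Their third example is the sawtooth function. There they observed that the Gibbs phenomenon persists, although the zeros are adapted to the function. We ask whether another choice of zeros could remove the overshoot, or at least make it smaller than the classical one.

We first fix the notation. Functions on the unit circle $\mathbb T$ are identified with $2\pi$-periodic functions, $\mathbb D$ is the open unit disk, and $\|\cdot\|$ is the norm of $L^2$ with normalized measure. Let $P$ be the orthogonal projection onto the Hardy space $H^2$. A real $f\in L^2$ equals $2\operatorname{Re}f^+$, where $f^+=Pf-c_0(f)/2$ and $c_0(f)$ is the mean of $f$. For each $N$ let zeros $z_0=0$ and $z_1,\dots,z_N\in\mathbb D$ be given. They may depend on $N$ and may approach $\mathbb T$. The Takenaka-Malmquist functions and the $N$-th adaptive Fourier sum are

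$$B_\ell(t)=\frac{\sqrt{1-|z_\ell|^2}}{1-z_\ell e^{it}}\prod_{k=0}^{\ell-1}\frac{e^{it}-\bar z_k}{1-z_ke^{it}},\qquad f_N=2\operatorname{Re}\sum_{\ell=0}^N\langle f^+,B_\ell\rangle B_\ell .$$

The normalization $z_0=0$, also used in the experiments of [11], is assumed throughout. It ensures that constants are reproduced.

We say that $f$ has a *jump* at $\tau$ if the limits $f(\tau\pm)$ exist, are finite, and differ. The *Gibbs ratio* is

$$G(f,\tau):=\frac{1}{|f(\tau+)-f(\tau-)|}\Big(\limsup_{N\to\infty,\,t\to\tau}f_N(t)-\liminf_{N\to\infty,\,t\to\tau}f_N(t)\Big).$$

If $f_N\to f$ in $L^2$, the interval between the lower and the upper limit contains $f(\tau\pm)$. Then $G(f,\tau)=1$ means that there is no Gibbs phenomenon. For the classical system, $z_k=0$, and piecewise smooth $f$, the ratio is

$$G_0=\frac2\pi\int_0^\pi\frac{\sin u}{u}\,du=1.1789\ldots,$$

which is the familiar overshoot of $8.9\%$ on each side, see [5].

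The convergence of Takenaka-Malmquist expansions is treated in [1, 11, 12]. The Gibbs phenomenon has been studied for other orthogonal projections, such as splines [3] and wavelets [7, 13]. For Strömberg wavelets it is known to occur almost everywhere [8]. Padé-type methods can suppress it [2, 9], but they do not produce orthogonal partial sums. We are not aware of an earlier lower bound that holds for all choices of zeros, or of a Takenaka-Malmquist basis known to improve on $G_0$.

We obtain three results.

1. **The overshoot cannot be removed.** Whenever $f_N\to f$ in $L^2$, we have $G(f,\tau)\ge1+1/4000$ at every jump (Theorem 3.2).
2. **The classical constant is optimal almost everywhere.** For every complete choice of zeros there is a set $E$ of measure zero and first category such that $G(f,\tau)\ge G_0$ for every real $f\in L^2$ with a jump at $\tau\notin E$ (Theorem 4.4).
3. **It can be beaten at prescribed points.** For every countable set there is an explicit basis with $G(f,\tau)<1.12$ on this set, for all $f$ that are Lipschitz continuous on both sides of the jump (Theorem 5.2).

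The second result is the main one, and its constant is sharp. The smallest ratio attainable at a prescribed point is not determined here.

Section 2 describes the error of an adaptive sum and its behavior under magnification near a point. Section 3 proves the first result. In Section 4 we show that the main lobe of the generalized Dirichlet kernel has mass at least $G_0$ on average, and we deduce the second result by a compactness argument. Section 5 contains the construction.

## 2 Error Representation of Adaptive Fourier Sums

For $b\in H^\infty$ with $|b|\le1$ we put

$$R_bF:=2\operatorname{Re}\big(b\,P(\bar bF)\big),\qquad\text{so that}\quad\|R_bF\|\le2\|F\|.$$

For a finite Blaschke product $b$ let $\mathcal K(b):=H^2\ominus bH^2$. The functions $B_0,\dots,B_N$ form an orthonormal basis of $\mathcal K(\Theta_N)$, where

$$\Theta_N(z):=\prod_{k=0}^N\frac{z-\bar z_k}{1-z_kz}.$$

To magnify a neighborhood of $\tau$ we use the disk automorphisms

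$$m_{\tau,r}(\zeta):=e^{i\tau}\frac{\zeta+r}{1+r\zeta},\qquad0\le r<1.$$

**Lemma 2.1** *Let $f\in L^2$ be real. Then $f_N=f-R_{\Theta_N}f$ and $\Theta_Nf_N\in H^\infty$. Further, let $m=m_{\tau,r}$, $b=\Theta_N\circ m$, $F=f\circ m$ and $g=f_N\circ m$. Then*

$$g=F-R_bF-2\operatorname{Re}(cb)\tag{2.1}$$

*for some $c\in\mathbb C$, and $F-g$ is orthogonal to $k_1\bar k_2$ for all $k_1,k_2\in\mathcal K(b)$.*

**Proof** The projection of $f^+$ onto $\Theta_NH^2$ is $\Theta_NP(\bar\Theta_Nf^+)$. Since $\Theta_N(0)=0$, it equals $\Theta_NP(\bar\Theta_Nf)$. This gives the first formula. The second assertion holds because $\Theta_N\bar B_\ell\in H^\infty$.

For $h\in L^2$, the function $(Ph)\circ m-P(h\circ m)$ lies in $H^2\cap\overline{H^2}$ and is therefore constant. This yields (2.1). Hence $F-g=\operatorname{Re}(bh)$ with $h\in H^2$, and the orthogonality follows from $\langle bhk_1,k_2\rangle=0$. $\square$

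We call the choice of zeros *complete* if $\Theta_N\to0$ locally uniformly in $\mathbb D$. This holds if $\sum_{k\le N}(1-|z_k|)\to\infty$, and by Lemma 2.1 it implies $f_N\to f$ in $L^2$ for all $f$. For zeros that do not depend on $N$, it is the usual completeness of the basis.

Writing $m_{\tau,r}(e^{ix})=e^{it(x)}$ for $|x|<\pi$, we have

$$\tan\frac{t(x)-\tau}{2}=\frac{1-r}{1+r}\tan\frac x2 .\tag{2.2}$$

The derivative $dx/dt$ is a Poisson kernel. Therefore, for each $d>0$,

$$\big\|\mathbf 1_{\{|t(x)-\tau|\ge d\}}\,h\circ m_{\tau,r}\big\|^2\le C_d(1-r)\|h\|^2,\qquad h\in L^2.\tag{2.3}$$

We also need the kernel of the projection. Let $b$ be inner and analytic across the closure of an open arc $I$, and write $b=e^{i\varphi}$ there. Plemelj's formula and the identity $(1-e^{iu})^{-1}=\frac12+\frac i2\cot\frac u2$ give, for $x\in I$,

$$1-R_b\mathbf 1_I(x)=\frac1{2\pi}\int_I\Big(\sin(\varphi(y)-\varphi(x))\cot\frac{y-x}2-\cos(\varphi(y)-\varphi(x))\Big)dy.\tag{2.4}$$

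## 3 Persistence of the Gibbs Phenomenon

Without overshoot, the error would have opposite signs on the two sides of the jump. It could then not be orthogonal to a function with the same sign pattern. Shim and Volkmer [13] use this idea for wavelets. We need a quantitative form of it that is uniform in the zeros. The test function will be $|q|^2\sin x$, with $q$ from the following lemma.

**Lemma 3.1** *Let $a=4/\sqrt{65}$, and let $b$ be a finite Blaschke product with $|b(0)|=1/8$ and $|b(-a)|\le1/8$. Then there is a function $q$ with $q,\zeta q\in\mathcal K(b)$, $|q|\le4$ and*

$$q(0)=\|q\|^2=:\Lambda>0.36 .$$

**Proof** The functions $k=1-\overline{b(0)}b$ and $k^*=(b-b(0))/\zeta$ belong to $\mathcal K(b)$ and have squared norm $63/64$. Moreover, $k$ is the reproducing kernel at $0$. The quotient $b_1=k^*/k$ is analytic and bounded by $1$, and

$$|b_1(-a)|\le\frac1a\cdot\frac{2/8}{1+1/64}=a .$$

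By the Schwarz-Pick lemma $|b_1(0)|\le2a/(1+a^2)$, that is, $1-|b_1(0)|^2\ge(49/81)^2$.

Put $q=k-\overline{b_1(0)}\,k^*$. Then $|q|\le4$ and $q\perp k^*$. The latter means $\zeta q\perp b$, so $\zeta q\in\mathcal K(b)$. Finally,

$$\|q\|^2=\langle q,k\rangle=q(0)=\tfrac{63}{64}\big(1-|b_1(0)|^2\big)>0.36.\qquad\square$$

In the rest of this section, integrals are taken with respect to $dx/2\pi$ on $(-\pi,\pi)$, and $\sigma(x):=\operatorname{sgn}x$. For $v\in H^1$, $\kappa>0$ and either choice of signs,

$$\frac{|v(0)|}{\sqrt2}\le\kappa\int_{\sigma=\pm1}|v|\,|\sin x|+\frac1\kappa\int_{\sigma=\mp1}|v| .\tag{3.1}$$

Indeed, let $h$ be the outer function with modulus $\kappa|\sin x|$ on one half of $\mathbb T$ and $1/\kappa$ on the other. Then $|h(0)|=2^{-1/2}$, and $|h(0)v(0)|\le\int|hv|$.

**Theorem 3.2** *Let the real function $f\in L^2$ have a jump at $\tau$, and let the zeros be such that $\|f-f_N\|\to0$. Then $G(f,\tau)\ge1+1/4000$.*

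**Proof** We normalize $f(\tau\pm)=\pm1$. By (2.2) and (2.3), $f\circ m_{\tau,r}\to\sigma$ in $L^2$ as $r\to1$. Suppose that the assertion fails. Then

$$|f_N|\le M:=1+\delta,\qquad\delta:=1/2000,$$

on a fixed neighborhood of $\tau$ for all large $N$.

1. We first choose the scale. Along a subsequence, $\Theta_N\to\Theta$ weak\* in $H^\infty$, and $\Theta_Nf_N\in H^2$ implies $\Theta f\in H^2$. Apply (3.1) to $v_\pm=(\Theta(1\mp f))\circ m_{\tau,r}$. This gives $\limsup_{r\to1}|v_\pm(0)|\le\sqrt2/\kappa$ for every $\kappa$. Hence
$$2\Theta(re^{i\tau})=v_+(0)+v_-(0)\to0.$$
Fix $\rho<1$ with $|\Theta(re^{i\tau})|<1/16$ for $\rho\le r<1$. For large $N$ let $r_N$ be the smallest $r>\rho$ with $|\Theta_N(re^{i\tau})|=1/8$. Then $r_N\to1$, and $b=\Theta_N\circ m_{\tau,r_N}$ eventually satisfies the assumptions of Lemma 3.1.

2. Let $g=f_N\circ m_{\tau,r_N}$. By (2.3), $(|g|-M)_+\to0$ in $L^2$. Since $|q|^2\sin x=\operatorname{Im}(\zeta q\bar q)$, Lemma 2.1 gives $\int(\sigma-g)|q|^2\sin x\to0$. Consequently,
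$$\int|M-\sigma g|\,|q|^2|\sin x|=\delta\int|q|^2|\sin x|+o(1)\le\delta\Lambda+o(1),$$
$$\int|M+\sigma g|\,|q|^2\le2M\Lambda+o(1).$$

3. The functions $(M\mp g)bq^2$ belong to $H^\infty$, and their sum is $2Mbq^2$. We apply (3.1) to both with $\kappa=\sqrt{2M/\delta}$ and add. This yields
$$\frac{\sqrt2\,M\Lambda^2}{8}\le\Big(\kappa\delta+\frac{2M}\kappa\Big)\Lambda+o(1)=2\sqrt{2M\delta}\,\Lambda+o(1).$$
Thus $0.36\le16\sqrt\delta=0.357\ldots$, a contradiction. $\square$

**Remark 3.3** The zeros in Theorem 3.2 may depend on $f$ in any way. In particular, the theorem covers best $L^2$-approximations. It also covers zeros obtained as in [11, 12], provided that $z_0=0$, the coefficients are the exact least squares coefficients, and the sums converge in $L^2$.

## 4 Optimality of the Classical Gibbs Constant

### 4.1 The Main Lobe of the Dirichlet Kernel

Let $\psi$ be a $C^1$-function with $\psi'>0$. Later it will be the inverse of a phase function. We define

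$$D(\theta):=\frac1\pi\int_{-\pi}^{\pi}\frac{\psi'(\theta+u)\sin u}{\psi(\theta+u)-\psi(\theta)}\,du .$$

For linear $\psi$ this equals $G_0$. No other $\psi$ does better in a long average.

**Lemma 4.1** *If $\psi$ is defined on $[\alpha-\pi,\alpha+T+\pi]$, then $\int_\alpha^{\alpha+T}D(\theta)\,d\theta\ge(T-\pi)G_0$.*

**Proof** Let

$$w(v):=-\Big(\frac{\sin v}{v^2}\Big)'=\frac{2\sin v-v\cos v}{v^3}.$$

Then $w>0$ on $(0,\pi]$, $\sin u=u^2\int_u^\pi w$, and $\int_0^\pi v^2w(v)\,dv=\pi G_0$. With

$$Q_\pm(\theta,v):=\int_0^v\frac{u^2\,\psi'(\theta\pm u)}{|\psi(\theta\pm u)-\psi(\theta)|}\,du$$

we therefore have $\pi D(\theta)=\int_0^\pi w(v)\,(Q_++Q_-)(\theta,v)\,dv$.

Put $X(u)=\frac{\psi(\theta+u)-\psi(\theta)}{\psi(\theta+v)-\psi(\theta)}$. By the Cauchy-Schwarz inequality,

$$Q_+(\theta,v)+Q_-(\theta+v,v)=\int_0^v\Big(\frac{u^2}{X}+\frac{(v-u)^2}{1-X}\Big)X'\,du\ge v^2\int_0^vX'\,du=v^2 .$$

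Since $Q_\pm\ge0$, the integral of $Q_++Q_-$ over $\alpha\le\theta\le\alpha+T$ is at least $(T-\pi)v^2$. It remains to integrate against $w$. $\square$

This already gives a statement for each single $N$.

**Corollary 4.2** *For every $N\ge1$ and all zeros $z_1,\dots,z_N$ there is an arc $I$ such that $\max_x(\mathbf 1_I)_N(x)>G_0$.*

**Proof** The function $\Phi(t)=\arg\Theta_N(e^{it})-t/2$ satisfies $\Phi'\ge1/2$ and increases by $(2N+1)\pi$ per period. For $\psi=\Phi^{-1}$ the function $D$ is continuous and periodic. By Lemma 4.1, $D(\theta)\ge G_0$ for some $\theta$. Let $x=\psi(\theta)$ and $I=(\psi(\theta-\pi),\psi(\theta+\pi))$, an interval of length less than $2\pi$. Then (2.4) gives

$$(\mathbf 1_I)_N(x)=\frac1\pi\int_I\frac{\sin(\Phi(y)-\Phi(x))}{2\sin\frac{y-x}2}\,dy>D(\theta).\qquad\square$$

### 4.2 The Limit Problem

Lemma 4.1 averages with respect to the phase, which can be concentrated on a set of very small length. To obtain a statement about almost every point, we pass to a limit under magnification. For $|\tau|<\pi$ let $\chi_\tau$ be the indicator function of $(\tau,\pi)$ in $(-\pi,\pi)$.

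**Lemma 4.3** *Let $1<G<G_0$. There is no sequence of finite Blaschke products $b_j$ with both of the following properties.*

*(a) $|b_j(0)|=1/2$, and $|b_j|\le1/2$ on $[-1+1/j,0]$.*

*(b) For every $\tau\in(-\pi,\pi)$ there are $c_j\in\mathbb C$ and closed intervals $Y_j\supset[0,1]$ of length $G$ such that*

$$\operatorname{dist}\big(\chi_\tau-R_{b_j}\chi_\tau-2\operatorname{Re}(c_jb_j),\,Y_j\big)\to0\quad\text{in }L^2.$$

**Proof** Suppose that such a sequence exists. We may assume that $b_j\to b$ locally uniformly, so that $b_j\to b$ and $b_j^2\to b^2$ weak\*. By (a), $b$ is neither zero nor a finite Blaschke product.

1. The function $H_\tau:=P(\bar b\chi_\tau)$ is given by
$$H_\tau(x)=\frac1{2\pi}\int_\tau^\pi\frac{\overline{b(y)}\,dy}{1-e^{i(x-y)}}\quad(x<\tau),\qquad H_\tau(x)=\overline{c_0(b)}-\frac1{2\pi}\int_{-\pi}^\tau\frac{\overline{b(y)}\,dy}{1-e^{i(x-y)}}\quad(x>\tau).$$
It is jointly continuous for $x\ne\tau$ in $(-\pi,\pi)$, and $P(\bar b_j\chi_\tau)\to H_\tau$ locally uniformly there. An integration by parts shows logarithmic divergence in the following situation.

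   $(*)$ If the means of $b$ over $(x,x+h)$ tend to a nonzero limit as $h\downarrow0$, then $|H_\tau(x)|\to\infty$ as $\tau\downarrow x$. The same holds on the left of $x$.

2. Fix $\tau$, and let $A_j=P(\bar b_j\chi_\tau)+c_j$ and $w_j=\operatorname{Re}(b_jA_j)$. Since $\chi_\tau$ takes its values in $Y_j$ and $G<2$, property (b) gives $(|w_j|-1)_+\to0$ in $L^2$. Hence $\|\operatorname{Re}(c_jb_j)\|\le2+o(1)$. On the other hand,
$$\|\operatorname{Re}(c_jb_j)\|^2\ge\tfrac12\big(1-|b_j(0)|^2\big)|c_j|^2=\tfrac38|c_j|^2.$$
Along a subsequence depending on $\tau$ we thus have $c_j\to c_\tau$ with $|c_\tau|\le4$, and $Y_j\to Y_\tau$. Put $A_\tau=H_\tau+c_\tau$. Taking weak limits in $2w_j^2=|A_j|^2+\operatorname{Re}(b_j^2A_j^2)$, we obtain
$$(1-|b|^2)|A_\tau|^2\le2\quad\text{a.e.}$$

   Almost every $x$ satisfies this for all rational $\tau$ and is a Lebesgue point of $b$ with $b(x)\neq0$. By $(*)$, $|b(x)|=1$ at such points. So $b$ is inner, and therefore $b_j\to b$ in $L^2$. For every $\tau$ it follows that
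$$\chi_\tau-2\operatorname{Re}(bA_\tau)\in Y_\tau\quad\text{and}\quad|\operatorname{Re}(bA_\tau)|\le1\qquad\text{a.e.}\tag{4.1}$$

3. Let $\Sigma$ be the relatively closed set of those $x\in(-\pi,\pi)$ for which $b$ has no analytic continuation across $e^{ix}$. At such a point the cluster set of an inner function is the closed unit disk [4, Theorem II.6.6]. Let $x\in\Sigma$ and $\tau\ne x$. By (4.1) and the Poisson formula, the upper limit of $\operatorname{Re}(b(\zeta)A_\tau(x))$ as $\zeta\to e^{ix}$ is at most $1$. Hence
$$|A_\tau(x)|\le1,\qquad|H_\tau(x)|\le5.\tag{4.2}$$
By $(*)$, $\Sigma$ has measure zero.

   Let $I$ be a component of $(-\pi,\pi)\setminus\Sigma$. On $I$ we have $b=e^{i\varphi}$ with $\varphi'>0$, and we claim that $\varphi$ is unbounded. If $\Sigma\ne\emptyset$, then $I$ has an endpoint in $\Sigma$. A bounded $\varphi$ would give $b$ a unimodular one-sided limit there, contrary to $(*)$ and (4.2). If $\Sigma=\emptyset$, then $b$ has infinitely many zeros or a singular factor supported at $-1$. In both cases $\int_I\varphi'=\infty$.

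4. Let $T>3\pi$ and $0<\varepsilon<1$. By step 3 there is a compact interval in $I$ of length less than $\varepsilon$ on which $\varphi$ increases by $T+2\pi$. We parametrize it by $\psi(\theta)$, $-\pi\le\theta\le T+\pi$, such that $\varphi(\psi(\theta))-\theta$ is constant. For $\theta\ne\theta'$ put
$$U(\theta,\theta'):=\big(\chi_{\psi(\theta)}-R_b\chi_{\psi(\theta)}\big)(\psi(\theta')).$$
By continuity, (4.1) holds everywhere on $I\setminus\{\tau\}$. In particular $|U|\le10$.

   The function $b$ takes the same value at $\psi(\theta+\pi)$ and at $\psi(\theta-\pi)$. The constant $c_{\psi(\theta)}$ therefore cancels in the difference, and (4.1) gives
$$U(\theta,\theta+\pi)-U(\theta,\theta-\pi)\le G.\tag{4.3}$$
On the other hand, (2.4) for the arc $(\psi(\theta-\pi),\psi(\theta+\pi))$ gives
$$U(\theta-\pi,\theta)-U(\theta+\pi,\theta)\ge D(\theta)-\varepsilon .$$
We integrate (4.3) over $[0,T]$, shift the variable in the two terms, and apply Lemma 4.1. This yields
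$$GT\ge\int_\pi^{T-\pi}\big(U(\theta-\pi,\theta)-U(\theta+\pi,\theta)\big)\,d\theta-40\pi\ge(T-3\pi)G_0-\varepsilon T-40\pi .$$
For $\varepsilon<G_0-G$ and large $T$ this is impossible. $\square$

### 4.3 The Overshoot at Almost Every Point

A set $E$ is *porous at* $\tau$ if there is $c>0$ such that, for arbitrarily small $h$, the interval $(\tau-h,\tau+h)$ contains an interval of length $ch$ disjoint from $E$. It is *porous* if this holds at each of its points. A countable union of porous sets is called *$\sigma$-porous*. Such sets have measure zero and are of first category [14].

**Theorem 4.4** *For every complete choice of zeros there is a $\sigma$-porous set $E$ such that*

$$G(f,\tau)\ge G_0$$

*for every $\tau\notin E$ and every real $f\in L^2$ with a jump at $\tau$.*

**Proof** Fix $G\in(1,G_0)$. For $j,k\in\mathbb N$ let $E_{j,k}$ be the set of all $\tau$ for which there are a real $f$ with $\|f\|\le k$ and a closed interval $Y\supset[0,1]$ of length $G$ such that

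$$|f(t)-\mathbf 1_{\{t>\tau\}}|\le1/j\quad\text{and}\quad f_N(t)\in Y\qquad\text{for }0<|t-\tau|<1/k,\ N\ge k.\tag{4.4}$$

If $G(f,\tau)<G$ for some $f$, then an affine normalization of $f$ shows that $\tau\in\bigcup_kE_{j,k}$ for every $j$. It suffices to find one $j$ for which all sets $E_{j,k}$ are porous. The theorem then follows by taking the union over rational $G$.

Suppose that no such $j$ exists. Then for every $j$ some set $E_j=E_{j,k_j}$ fails to be porous at a point $\tau_j$. For fixed $j$ let $r_N$ be the smallest $r>0$ with $|\Theta_N(re^{i\tau_j})|=1/2$. Completeness gives $r_N\to1$. Let $m_j=m_{\tau_j,r_N}$ and

$$V_j=\{x:|t(x)-\tau_j|<1/(2k_j)\}.$$

We choose $N=N_j\ge k_j$ so large that:

- $r_N\ge1-1/j$;
- $\|(1-\mathbf 1_{V_j})\,h\circ m_j\|\le\|h\|/(jk_j)$ for all $h\in L^2$;
- each point of $(-\pi,\pi)$ lies within $1/j$ of some $x\in V_j$ with $t(x)\in E_j$.

The second condition can be met by (2.3). For the third, (2.2) maps a fixed compact subinterval of $(-\pi,\pi)$ to an interval of length at least $c(1-r_N)$ within distance $C(1-r_N)$ of $\tau_j$. Since $E_j$ is not porous at $\tau_j$, this interval meets $E_j$ for large $N$.

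The functions $b_j=\Theta_{N_j}\circ m_j$ satisfy condition (a) of Lemma 4.3. To check (b), let $\tau\in(-\pi,\pi)$. Choose $x_j\to\tau$ with $x_j\in V_j$ and $t(x_j)\in E_j$, and let $f^{(j)}$ and $Y_j$ belong to $t(x_j)$ as in (4.4). We use (4.4) on $V_j$. Off $V_j$ we use the second condition and $\|f^{(j)}_{N_j}\|\le3k_j$. This gives

$$f^{(j)}\circ m_j\to\chi_\tau,\qquad\operatorname{dist}\big(f^{(j)}_{N_j}\circ m_j,Y_j\big)\to0\qquad\text{in }L^2 .$$

Now (2.1) yields (b), which contradicts Lemma 4.3. $\square$

**Remark 4.5**

1. The classical system shows that $G_0$ cannot be replaced by a larger constant.
2. If the choice of zeros is not complete, a subsequence of $\Theta_N$ has a limit $\Theta\ne0$. By step 1 in the proof of Theorem 3.2, a function with $f_N\to f$ in $L^2$ can then have jumps only where $\Theta$ has radial limit zero. This is a null set. So for *any* choice of zeros and almost every $\tau$, all $L^2$-convergent expansions with a jump at $\tau$ satisfy $G(f,\tau)\ge G_0$.

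## 5 Construction of Bases with Smaller Overshoot

We now show that the set $E$ in Theorem 4.4 cannot be omitted and may be dense. The construction uses geometric clustering, which goes back to Newman [10]; see [6] for a recent account.

Let $\tau_1,\tau_2,\dots$ be finitely or countably many points, distinct modulo $2\pi$. Choose integers $1=j_1<j_2<\dots$ such that

$$5^{-j_\mu}\le2^{-\mu}\,|e^{i\tau_\mu}-e^{i\tau_\nu}|^2\qquad\text{for }\nu<\mu.\tag{5.1}$$

We build one sequence of zeros in rounds $j=1,2,\dots$. In round $j$ we append first the zero $0$ and then the zeros

$$\frac{5^j-1}{5^j+1}\,e^{-i\tau_\mu}\qquad\text{for all }\mu\text{ with }j_\mu\le j.\tag{5.2}$$

Since $0$ occurs infinitely often, this defines an orthonormal basis of $H^2$.

### 5.1 The Profile at a Jump

Let $L=\log5$ and

$$\beta(p):=\prod_{k=0}^\infty\frac{1-5^{-k}p}{1+5^{-k}p},\qquad\phi(y):=2\sum_{k=0}^\infty\arctan(5^{-k}y),$$

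so that $\beta(-iy)=e^{i\phi(y)}$. Splitting off the first factor shows that

$$\beta(p)+\beta(p/5)=\frac{2\beta(p/5)}{1+p}.\tag{5.3}$$

The role of the sine integral is taken over by

$$\Pi(y):=L\Big(\frac12\sin\phi(y)+\sum_{k=1}^\infty\sin\phi(5^{-k}y)\Big).$$

**Lemma 5.1** *For $\varepsilon>0$ let $K_\varepsilon(p):=\int_0^\infty\frac{\beta(u)e^{-\varepsilon u}}{u+p}\,du$.*

*(a) If $\varepsilon\to0$ and $y\to\infty$, then $\limsup|K_\varepsilon(-iy)|\le0.11$.*

*(b) If $\varepsilon\to0$ and $y>0$ remains bounded, then $K_\varepsilon(-iy)=O(1+|\log y|)$ and*

$$\frac\pi2-\operatorname{Im}\big(e^{i\phi(y)}K_\varepsilon(-iy)\big)=\Pi(y)-c(\varepsilon)\sin\phi(y)+o(1),\qquad|c(\varepsilon)|\le0.023 .$$

*(c) $|\Pi(y)|\le1.734$ for all $y>0$.*

**Proof** 1. By (5.3) the limit $\gamma(\xi)=\lim_k(-1)^k\beta(5^ke^\xi)$ exists, and $\gamma(\xi+L)=-\gamma(\xi)$. The remainder $\rho(u)=\beta(u)-\gamma(\log u)$ is bounded and $O(1/u)$. Since $\log\tanh$ is concave on $(0,\infty)$,

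$$|\gamma(\xi)|=\prod_{k\in\mathbb Z}\Big|\tanh\frac{\xi+kL}2\Big|\le\prod_{k=0}^2\Big(\frac{5^{k+1/2}-1}{5^{k+1/2}+1}\Big)^2<0.095 .$$

The function $\gamma_2(\xi)=\frac12\int_0^L(v-L/2)\gamma(\xi+v)\,dv$ satisfies $\gamma_2''=\gamma$ and $|\gamma_2|\le0.095\,L^2/8<0.031$.

Put $W(\xi)=e^\xi/(e^\xi+p)$ and $V(\xi)=\exp(-\varepsilon e^\xi)$. Two integrations by parts give

$$K_\varepsilon(p)=\int_0^\infty\frac{\rho(u)e^{-\varepsilon u}}{u+p}\,du+\int_{\mathbb R}\gamma_2\,(W''V+2W'V'+WV'')\,d\xi .$$

For $p=-iy$ we have $|W|\le1$, $|W'|=|W''|\le1/2$ and $\int|W''|=\pi/2$. Further, $\int|V'|=1$ and $\int|V''|=2/e$. The first integral tends to zero as $y\to\infty$. The second is bounded by $0.031(\pi/2+1+2/e)<0.11$. This proves (a).

If $y$ is bounded and $\varepsilon\to0$, the same formula gives $K_\varepsilon(-iy)=K(-iy)+c(\varepsilon)+o(1)$, where

$$K(p):=\int_0^\infty\frac{\rho(u)}{u+p}\,du+\int_{\mathbb R}\gamma_2W''\,d\xi,\qquad c(\varepsilon):=\int_{\mathbb R}\gamma_2V''\,d\xi .$$

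Here $c(\varepsilon)$ is real, $|c(\varepsilon)|\le0.023$, and $\limsup_{y\to\infty}|K(-iy)|\le0.049$.

2. The same integration by parts with $e^{-a\xi}$ in place of $V$ shows that

$$K(p)=\lim_{a\downarrow0}\int_0^\infty\frac{\beta(u)u^{-a}}{u+p}\,du,\qquad\operatorname{Re}p\ge0,\ p\ne0.$$

Since $\beta(u)=1+O(u)$, it follows that $K(p)=-\log p+C+o(1)$ as $p\to0$, with real $C$. By (5.3) and partial fractions,

$$K(p)+K(p/5)=\int_0^\infty\frac{2\beta(u/5)\,du}{(u+1)(u+p)}=\frac2{p-1}\big(K(1/5)-K(p/5)\big).$$

Letting $p\to0$ in the equivalent identity

$$(1+p)K(p/5)-(1-p)K(p)=2K(1/5)\tag{5.4}$$

shows that $2K(1/5)=L$. We multiply (5.4) by $\beta(p/5)/(1+p)$ and find

$$(\beta K)(p/5)-(\beta K)(p)=\frac L2\big(\beta(p)+\beta(p/5)\big).$$

Now sum the imaginary parts over $p=-i5^{-k}y$, $k\ge0$. Since $\operatorname{Im}(\beta K)(-iy)\to\pi/2$ as $y\downarrow0$, we obtain

$$\frac\pi2-\operatorname{Im}\big(e^{i\phi(y)}K(-iy)\big)=\Pi(y).\tag{5.5}$$

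This proves (b).

3. For $K^*(p)=K(p)-L/(6p)$, identity (5.4) becomes

$$(1+5p)K^*(p)=(1-5p)K^*(5p)-\frac{2L}{15p}.$$

Hence $|K^*(-iy)|\le|K^*(-5iy)|+2L/(75y^2)$. Iteration gives, for $y\ge3$,

$$|K(-iy)|\le0.049+\frac L{6y}+\frac L{36y^2}<0.144 .$$

By (5.5), assertion (c) holds for these $y$.

For $0<y\le3$, the bound $\phi(u)\le5u/2$ gives $-L/2\le\Pi(y)\le L\,h(y)$, where

$$h(y):=\tfrac12\sin\phi(y)+\sin\phi(y/5)+y/8 .$$

On $[0,0.9]$ we have $h\le0.5+\sin0.45+0.1125<1.05$. On $[0.9,3]$ we have $\cos\phi<0$, $\phi''<0$ and $\phi'\le1.605$. Moreover, $\phi'\le2.5$ and $|\phi''|\le1.36$ everywhere. Thus $h''\ge-1.6$ on $[0.9,3]$. On a subinterval of length $d$, the function $h$ therefore exceeds its larger endpoint value by at most $0.2\,d^2$. Direct evaluation gives the following upper bounds.

| $y$ | 0.9 | 1.1 | 1.25 | 1.4 | 1.55 | 1.7 | 1.9 | 2.2 | 2.6 | 3 |
|---|---|---|---|---|---|---|---|---|---|---|
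| $h(y)\le$ | 1.016 | 1.056 | 1.069 | 1.072 | 1.070 | 1.066 | 1.058 | 1.045 | 1.032 | 1.022 |

Consequently $h\le1.077$ on $[0,3]$, and $1.077\,L<1.734$. $\square$

### 5.2 The Gibbs Ratio of the New Basis

**Theorem 5.2** *Let the basis be given by (5.1) and (5.2). Let the real function $f\in L^2$ have a jump at one of the points $\tau_\nu$, and let $f$ be Lipschitz continuous on $(\tau_\nu-d,\tau_\nu)$ and on $(\tau_\nu,\tau_\nu+d)$ for some $d>0$. Then $G(f,\tau_\nu)<1.12$.*

**Proof** After a rotation we may assume that $\tau_\nu=0$. Let $s(t)=(\pi-t)/(2\pi)$ for $0<t<2\pi$.

1. We can write $f$ as a multiple of $s$ plus a function $g$ that is Lipschitz continuous near $0$. Since $P\bar\Theta_N=0$, for small $|t|$ we have
$$P(\bar\Theta_Ng)(t)=\frac1{2\pi}\int_{-\pi}^\pi\overline{\Theta_N(e^{iu})}\,\frac{g(u)-g(t)}{1-e^{i(t-u)}}\,du .$$
For $t$ in a small closed interval around $0$, the quotients form a compact subset of $L^1$. As $\Theta_N\to0$ weak\*, we get $g_N\to g$ uniformly there. So it suffices to treat $f=s$.

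2. Let $B(z)=\Theta_N(z)/z$. We have $s^+(z)=\frac1{2\pi i}\int_0^1\frac{z\,dr}{1-rz}$ and $P\big(\bar B/(1-rz)\big)=\overline{B(r)}/(1-rz)$. With $r=\frac{1-u}{1+u}$ and $x=\tan(t/2)$, Lemma 2.1 yields
$$\pi(s-s_N)(t)=\operatorname{Im}\Big(B(e^{it})\int_0^1\overline{B(r)}\Big(\frac1{u-ix}-\frac1{u+1}\Big)du\Big).\tag{5.6}$$

3. Let $J$ be the last round whose zero for $\tau_\nu$ occurs among $z_0,\dots,z_N$, and put $p=(1-z)/(1+z)$. Up to an irrelevant unimodular factor,
$$B(z)=z^n\,\omega(z)\prod_{j=j_\nu}^J\frac{1-5^jp}{1+5^jp},\qquad n\in\{J-1,J\},\quad\omega(1)=1,$$
where $\omega$ contains the factors belonging to the other points $\tau_\mu$.

   By (5.1), the zeros $a$ of $\omega$ satisfy
$$\sum_a\frac{1-|a|}{|1-a/|a||^2}\le C,\qquad|1-a/|a||\ge c\,5^{-J/2},$$
with constants independent of $N$. Since $|\omega'(z)|\le\sum_a(1-|a|^2)/|1-\bar az|^2$, the derivative $\omega'$ is uniformly bounded on $[0,1]$ and on arcs $|t|=O(5^{-J})$.

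   The finite product times $\beta(5^{j_\nu-1}p)=1+O(|p|)$ equals $\beta(5^Jp)$. It follows that
$$|B(r)-\beta(5^Ju)e^{-2nu}|\le C(u+nu^3)e^{-2nu},\qquad0<u<1 .$$
Put $y=5^Jx$ and $\varepsilon=2n5^{-J}$. Then (5.6) becomes, uniformly in $t$,
$$\pi(s-s_N)(t)=\operatorname{Im}\big(B(e^{it})K_\varepsilon(-iy)\big)+O(1/n).$$
For bounded $y$ we also have $B(e^{it})=e^{i\phi(y)}+O(\varepsilon|y|)$.

4. Now let $N\to\infty$ and $t\downarrow0$, so that $\varepsilon\to0$ and $\pi s(t)\to\pi/2$. Along a subsequence, $y$ either tends to infinity or remains bounded. In the first case Lemma 5.1(a) gives $\limsup|\pi s_N(t)|\le\pi/2+0.11$. In the second case parts (b) and (c) give $\limsup|\pi s_N(t)|\le1.757$. The same bounds hold for $t\uparrow0$, because $K_\varepsilon(iy)=\overline{K_\varepsilon(-iy)}$ and $\phi$ is odd. The jump of $s$ has height $1$, so
$$G(s,0)\le\frac{2\cdot1.757}{\pi}<1.12.\qquad\square$$

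## 6 Conclusion

The Gibbs phenomenon observed in [11] is a property of the orthogonal projection itself. It occurs, with an absolute lower bound, for every choice of zeros with $z_0=0$ that gives $L^2$-convergence. For piecewise Lipschitz functions with known jump locations, a simple basis lowers the overshoot on each side from $8.9\%$ to less than $6\%$. However, the locations at which a complete system gains anything over the classical one always form a $\sigma$-porous set.

Two questions remain open. For the sawtooth function, the infimum of the Gibbs ratio over all complete choices of zeros lies between $1.00025$ and $1.12$, and we do not know its value. We also do not know the Gibbs ratio of its best $L^2$-approximations.
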